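# Proof of Swarm Based Consensus Takes Doubly Exponential Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that are personalised after federated training can disagree on the same input. Proof of Swarm (PoSw), due to Raza, Tran, Koehl and Li, settles such disagreements by repeated voting. Its convergence theorem states that $K(K-1)$ rounds suffice for $K$ class labels and any number $N$ of edge devices. We show that this bound is false, and we replace it with matching upper and lower bounds. With $\mu=\min\{N,K!\}$, the algorithm always stops within $K(K-1)2^{\mu}$ rounds, and it can need $2^{\mu^{\Omega(1)}}$ rounds. Its worst case as a function of the number of labels is therefore $2^{2^{\Theta(K\log K)}}$. The doubly exponential lower bound needs no tied votes, so no change to the tie-breaking rule can avoid it.

## 1 Introduction

Federated learning (FL) lets hospitals and other data owners train a classifier together while keeping their records private. Each participant then usually tunes the shared model on its own data. The tuned models may predict different labels for one sample, and the participants need a procedure for agreeing on an answer.

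Raza et al. [1] proposed PoSw for this purpose. Devices that support the leading label keep their vote, and all other devices try their next most probable label. Every round costs a broadcast, so the number of rounds is the main measure of efficiency. Theorem 1 of [1] bounds it by $K(K-1)$. We know of no later correction or improvement.

In this paper we determine the worst-case behaviour of the unmodified algorithm. Our contributions are the following.

1. We prove that PoSw stops within $K(K-1)2^{\min\{N,K!\}}$ rounds.
2. We prove that the exponent $\min\{N,K!\}$ is optimal up to a constant power. This refutes the bound of [1], and also every bound that is polynomial in $N$ and $K$.
3. We show that doubly exponential runs occur even when the confidence scores are never compared.

Section 2 reviews earlier work. Section 3 states and proves the theorem. Section 4 uses two small case studies to locate the gaps in the earlier argument. Section 5 compares the bounds, Section 6 discusses safeguards and limitations, and Section 7 concludes.

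## 2 Background and Related Work

### 2.1 Proof of Swarm

PoSw [1] acts on predictions after training has finished. The argument given for its convergence rests on two observations: the number of votes for the leader never falls, and a moving device soon tries every label. Our upper bound uses both. The argument also treats the probability sum of a label as fixed, whereas that sum depends on who currently votes for the label.

### 2.2 Iterative Voting

Meir et al. [2] study plurality elections in which voters revise their ballots one at a time. With lexicographic tie-breaking, any sequence of direct replies ends within $K^2N^2$ steps. Simultaneous strategic revisions can instead cycle, as shown by Kloeckner [3] and by Weigel et al. [4]. These update rules differ from that of PoSw, and their bounds do not apply to it.

### 2.3 Slow Convergence and Reversible Computation

A monotone quantity does not guarantee fast convergence. Goles and Martínez [5] constructed exponentially long transients in symmetric threshold networks, and Papp and Wattenhofer [6] did so for weighted minority processes. In those models the designer chooses the connections between nodes. PoSw devices interact only through the identity of the leader.

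We borrow three standard ideas:

- clearing temporary memory by running a computation backwards, due to Bennett [7];
- writing a decision list [8] as the sign of a sum with geometrically decreasing weights;
- avoiding collisions through the non-attacking condition of the modular queens problem.

No external theorem is needed in the proofs.

## 3 Proposed Analysis

We first restate the algorithm of [1]. Each of $N$ devices has a probability vector on $K$ labels. It ranks the labels by decreasing probability, with any equal probabilities ordered once at the start.

1. In the first round, every device votes for its top label.
2. The *score* of a label is a pair: its number of votes, and the sum of the probabilities that its current voters give it. The set $\mathcal C$ consists of the labels with the lexicographically largest score. If $\mathcal C$ has one element, we call it the *leader*.
3. If every vote lies in $\mathcal C$, the algorithm stops.
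4. Otherwise, each device voting outside $\mathcal C$ moves to its next label, going from its last label back to its first. The next round starts at step 2.

Let $T(N,K)$ be the largest number of rounds over all instances with at most $N$ devices and at most $K$ labels.

**Theorem 1.** *Let $N,K\ge2$ and $\mu=\min\{N,K!\}$. There is an absolute constant $\gamma>0$ such that*
$$2^{\mu^{\gamma}}\le T(N,K)\le K(K-1)\,2^{\mu},$$
*where the upper bound always holds and the lower bound holds for all sufficiently large $\mu$.*

*More precisely, there is an absolute constant $C$ with the following property. For every integer $k\ge2$ there are two instances with at most $Ck$ labels in which each of the first $2^{k^k}$ rounds has a leader holding less than half of the votes, and*

*(a) the first instance has at most $k^{Ck}$ devices;*

*(b) in the second instance, each of these leaders has strictly more votes than any other label.*

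The proof occupies Sections 3.1–3.5. For the lower bound, we first prescribe a sequence of leaders and then find devices that produce it. A device is delayed whenever it votes for the leader, so its accumulated delay acts as a small memory. Section 3.2 builds a counter with $k^k$ bits from such memories, and Section 3.3 encodes it in cyclic orders of labels. Section 3.4 chooses weights under which the counter elects the prescribed leaders. Section 3.5 turns the result into PoSw instances.

All implied constants are absolute, and $[\,\cdot\,]$ around a statement denotes its indicator.

### 3.1 The Upper Bound

A label in $\mathcal C$ keeps its voters, so the best score never decreases. Suppose that it is constant for $K$ consecutive rounds. During these rounds no label leaves $\mathcal C$, so a device that reaches $\mathcal C$ stays there. A device that never reached $\mathcal C$ would visit all $K$ labels, which is impossible. Hence the last of these rounds is final, and each value of the best score accounts for at most $K-1$ non-final rounds.

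Devices with the same ranking always vote alike, and there are at most $\mu$ such classes. The best score is determined by a label and a non-empty set of classes. The number of rounds is therefore at most
$$(K-1)K(2^\mu-1)+1\le K(K-1)2^\mu .$$

### 3.2 A Counter

Put $E=32$. A *machine* has switches $0,\dots,m-1$ and finitely many *registers*. It runs for $H$ *ticks* of $E$ steps each. In step $\tau\in\{0,\dots,EH-1\}$, switch $g$ carries a prescribed bit $x_g(\tau)$. The *layer* of the step is $\tau\bmod E$.

Each register has a set of *nodes* contained in $\{0,\dots,R\}$. For each layer, this set is partitioned into *blocks* of consecutive nodes, each of diameter at most 11. A block $B$ has a switch $g(B)$ and two strictly increasing partial maps $f_{B,0},f_{B,1}$ from $B$ to $B$. Distinct blocks $B,B'$ of one register and one layer must satisfy
$$|g(B)-g(B')+\sigma(\zeta-\zeta')|\ge1 \tag{1}$$
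for all $\sigma\in\{-1,0,1\}$ and all real $\zeta,\zeta'$ in the convex hulls of $B,B'$ respectively.

Let $v_r(\tau)$ be the node of register $r$ just before step $\tau$, and let $B$ be its block in the layer of that step. The register moves to $f_{B,x}(v_r(\tau))$, where $x=x_{g(B)}(\tau)$. This value is required to be defined.

Let $V$ be the rational linear span of the functions
$$\tau\mapsto[\tau\equiv e \bmod E]\,[v_r(\tau)=v],$$
over all layers $e$, registers $r$ and nodes $v$.

**Lemma 1.** *Let $k\ge2$ and $n=k^k$. There is a machine with $m,R=O(k)$, with $k^{O(k)}$ registers and with $H\ge2^n+3$ that has the following properties.*

*(i) Each register $r$ has a rank in $\{0,\dots,k+1\}$. If the rank is 0, then $r$ has one node. Otherwise there is a register $r'$ of lower rank such that $v_{r'}(\tau)$ determines, for every layer, which block contains $v_r(\tau)$.*

*(ii) The functions $1,\tau,\tau^2$ belong to $V$.*

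*(iii) For each switch $g$, some function in $V$ has sign $2x_g(\tau)-1$ for all $\tau$, and some function in $V$ has sign $2x_g(\tau-1)-1$ for all $\tau\ge1$.*

*Proof.* **Addresses.** Call an integer word $(u_1,\dots,u_k)$ *spread* if
$$|u_\ell-u_{\ell'}+3\sigma(\ell-\ell')|\ge12$$
for all $\ell\ne\ell'$ and $\sigma\in\{-1,0,1\}$. Choose letters one at a time from $\{0,\dots,70k-1\}$. Each earlier letter excludes at most 69 values, so there are at least $k^k$ spread words. Fix $n$ of them, $A_0<\dots<A_{n-1}$, in lexicographic order.

**Main registers.** Put $\lambda=10k+2$ and $\Lambda=4\lambda$. There are two *banks*, each with its own range of $70k+\Lambda$ switches. We number the switches from 0 within a bank.

A bank has a main register for each triple $(i,j,s)$ with $0\le i,j<n$ and $\lambda\le s\le\Lambda-2$. Its nodes are the integers $3z+y$, written $(z,y)$, with *station* $z\in\{0,\dots,k\}$ and $y\in\{0,1,2\}$. The bank *stores* the number $\sum_i b_i2^i$, where $b_i\in\{0,1\}$, if every register $(i,j,s)$ has $y=b_i+b_j$.

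The register $(i,j,s)$ has four spread words: $A_i$, $A_j$, $A_0$, and $A_0$ with $s$ added to every letter. Each of the 32 layers specifies one of the four words, a parity, and one of four actions. Let $u$ be the specified word. For each $\ell\in\{1,\dots,k\}$ of the specified parity, stations $\ell-1$ and $\ell$ form a block with switch $u_\ell$. An end station that is left over joins the adjacent block and is fixed by both maps. Bit 0 acts as the identity. Bit 1 performs the action:

- *up* sends $(\ell-1,y)$ to $(\ell,y)$ and is undefined on station $\ell$;
- *down* is the inverse of *up*;
- *add* fixes station $\ell-1$, sends $(\ell,y)$ to $(\ell,y+1)$ for $y\le1$, and is undefined at $(\ell,2)$;
- *subtract* is the inverse of *add*.

These maps are strictly increasing. The block of $\ell$ lies between $3\ell-6$ and $3\ell+5$, so spreadness gives (1).

**Shadows.** For each $h\in\{0,\dots,k\}$, each main register has a *shadow* of height $h$, with nodes $(z,0)$ for $z\le h$. It is defined in the same way with $h$ in place of $k$, except that *add* and *subtract* act as the identity. If no $\ell\le h$ has the specified parity, all nodes form one block, with switch 0 and identity maps.

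**Operations.** In each tick a bank performs one operation: it sets some switches to 1 in one layer and leaves all its other bits at 0. To *add* or *subtract at station $\ell$*, it uses the third word, the parity of $\ell$, and the switch given by the $\ell$-th letter of $A_0$.

The bank also operates a stack of pairwise disjoint sets of switches, using either the first or the second word. When the stack is empty, all registers are at station 0. To *push* a set at depth $\ell$, the bank applies *up* with the parity of $\ell$ on those switches. To *pop* that set, it applies *down* in the same way.

A register at station $z$ has $u_1,\dots,u_z$ in sets that are already on the stack. None of these switches belongs to the next pushed set, so every push is defined. A pop applies the inverse maps and restores the previous stations. The same reasoning shows that the shadow of height $h$ is always at station $\min(z,h)$. When the stack holds $G_1,\dots,G_\ell$, a main register is at station at most $\ell$, with equality exactly when $u_1\in G_1,\dots,u_\ell\in G_\ell$.

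**Increment.** Let $i^*$ be the position of the lowest zero bit of the stored number, and write $A_{i^*}=(a_1,\dots,a_k)$. The bank runs the following procedure with the first word and then with the second.

1. For $\ell=1,\dots,k$: push $\{g:g<a_\ell\}\setminus\{a_1,\dots,a_{\ell-1}\}$, subtract at station $\ell$, pop, and push $\{a_\ell\}$.
2. Add at station $k$, and pop $k$ times.

The letters of a spread word are distinct. The subtraction at station $\ell$ therefore affects exactly those registers whose word first differs from $A_{i^*}$ at position $\ell$ and is smaller there. The addition affects exactly those whose word is $A_{i^*}$.

Thus the first run lowers $y$ by one if $i<i^*$ and raises it by one if $i=i^*$. This replaces the old $b_i$ by the new one, so $y$ stays in $\{0,1,2\}$. The second run does the same for $b_j$. The increment takes $\lambda$ ticks.

**Schedule.** Each bank repeats a cycle of $\Lambda$ ticks.

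- In ticks $0,\dots,\lambda-1$ it increments.
- In tick $s$, for $\lambda\le s\le\Lambda-2$, it applies *up* with the fourth word and odd parity on the switch $(A_0)_1+s$. This moves exactly the main registers with third index $s$ from station 0 to station 1.
- In tick $\Lambda-1$ it applies *down* on all these switches, which returns every register to station 0.

Shadows again stay at station $\min(z,h)$. Both banks initially store 0. The first starts at tick 0 of its cycle. The second starts at tick $2\lambda$, with its registers at the corresponding stations.

We run $H=\Lambda(2^n-1)$ ticks. During ticks $\Lambda X,\dots,\Lambda X+\Lambda-1$, each bank goes from $X$ to $X+1$.

**Property (i).** Give main registers rank $k+1$ and shadows of height $h$ rank $h$. The blocks of a main register are unions of stations, so its shadow of height $k$ determines them. In a shadow of height $h\ge1$, stations $h-1$ and $h$ always share a block, so the shadow of height $h-1$ determines its blocks.

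**Properties (ii) and (iii).** The main registers $(i,j,s)$ and $(i,j,s+1)$ are at the same node except for $E$ consecutive steps in each cycle. During those steps they are at $(1,b_i+b_j)$ and $(0,b_i+b_j)$. As $s$ varies, these stretches cover ticks $\lambda+1,\dots,\Lambda-3$ of the bank's cycle. The two banks together therefore cover every residue $\rho$ modulo $E\Lambda$.

Subtract the two indicators of the node $(1,y)$ and restrict to the layer of $\rho$. This shows that $V$ contains
$$[\tau\equiv\rho \bmod E\Lambda]\,[b_i+b_j=y].$$
Here the $b_i$ are the bits of either $X$ or $X+1$, and the choice depends only on $\rho$. Summing over $y$ gives the constant 1 on this residue class, and $y=2$ gives $b_ib_j$. Hence $V$ contains every quadratic polynomial in these bits, restricted to the class. Since $\tau=E\Lambda X+\rho$, property (ii) follows.

On such a class, $x_g(\tau)$ and $x_g(\tau-1)$ depend only on the position $i^*$ of the lowest zero bit of $X$. For $\rho=0$ this uses the fact that neither bank is incrementing in the preceding step. Let $\epsilon_i\in\{-1,1\}$ be the required sign when $i^*=i$. Put $c_i=1-b_i$ if the bits are those of $X$, and $c_i=b_i$ if they are those of $X+1$. Then $c_i=0$ for $i<i^*$ and $c_{i^*}=1$. So $\sum_i\epsilon_i2^{-i}c_i$ has sign $\epsilon_{i^*}$, which proves (iii). ∎

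### 3.3 From Registers to Cyclic Orders

Fix the machine of Lemma 1, and put $d=36E+1$ and $w=10(m+R+d)$. Time is now measured in *slots* $t=0,1,\dots$, grouped as follows.

- *Cell* $\Gamma$ consists of the slots $3\Gamma,3\Gamma+1,3\Gamma+2$.
- A *window* consists of $w$ consecutive cells, numbered from 0.
- A *sweep* consists of 24 windows, each followed by a gap of $w$ cells.
- A *burst* consists of 72 sweeps.
- A *period* consists of bursts $(e,\kappa)$ for $0\le e<E$ and $\kappa\in\{0,1\}$, in lexicographic order, each preceded by a gap of $4w$ cells.

A period has $P=O(k)$ slots. Put $S=P-d$.

In period $\nu$, both bursts $(e,0)$ and $(e,1)$ *perform* step $\tau=\nu E+e$. In each of their windows, cell number $g<m$ has the bit $x_g(\tau)$. All other cells have the bit 0. Write $\xi_\Gamma$ for the bit of cell $\Gamma$.

There are $2P$ *active labels* $\langle t,x\rangle$, where $t$ is read modulo $P$ and $x\in\{0,1\}$. The prescribed leader of a slot $t$ in cell $\Gamma$ is $\langle t,\xi_\Gamma\rangle$.

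**Tapes.** A *tape* is a cyclic array of $S$ sites, together with an initial delay. Some sites carry an active label, and no label appears twice. At slot $t$ the tape has delay $D(t)$ and stands on site $t-D(t)\bmod S$. If that site carries the prescribed leader, the tape is *stopped* and $D(t+1)=D(t)+1$. Otherwise $D(t+1)=D(t)$.

A tape is *clean* if it stands on the leader of slot $t$ at slot $t+1$ only when it was stopped at slot $t$.

A *mark* $(t,x,\theta)$, of *level* $\theta$, places $\langle t,x\rangle$ on site $t-\theta\bmod S$. We identify it with its repetition $(t+P,x,\theta+d)$. All delays and levels below differ from $dt/P$ by less than $w$. This has two consequences.

- **(T1)** The tape stands on the mark at slot $t$ if and only if $D(t)=\theta$, and at slot $t+1$ if and only if $D(t+1)=\theta+1$.
- **(T2)** If two marks share a site, suitable repetitions of them are less than $3w$ slots apart. Indeed, $t-\theta=t'-\theta'$ implies $|t-t'|(1-d/P)<2w$.

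**Tables.** Besides the leaders, we track two labels per cell. The *rival* of cell $\Gamma$ is $\langle3\Gamma,1-\xi_\Gamma\rangle$, observed at slot $3\Gamma$. Its *ghost* is $\langle3\Gamma+2,1-\xi_\Gamma\rangle$, observed at slot $3\Gamma+3$.

Consider tapes with rational weights, possibly negative. Their *table* in cell $\Gamma$ is the following matrix, with rows $0,1$ and columns $0,1,2$.

- Entry $(\xi_\Gamma,i)$ is the weight standing on the leader at slot $3\Gamma+i$.
- Entries $(1-\xi_\Gamma,0)$ and $(1-\xi_\Gamma,2)$ are the weights on the rival and on the ghost.
- The last entry is chosen so that the two row sums are equal.

Tables are linear in the weights. Let $U$ be the all-ones table. Let $J$ be the table with ones in the middle column and zeros elsewhere. All statements about tables refer to periods $1,\dots,H-2$.

**Sensors.** A *type* is a pair $(i_0,i_1)$ of distinct elements of $\{0,1,2\}$. A *sensor* of this type, in cell $\Gamma$ and at level $\theta$, consists of the marks $(3\Gamma+i_0,0,\theta)$ and $(3\Gamma+i_1,1,\theta)$.

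By (T1), a tape that enters the cell with delay $\theta$ is stopped exactly once and is clean there. Its table has ones at $(0,i_0)$ and $(1,i_1)$ and zeros elsewhere, whatever $\xi_\Gamma$ is. If instead $D-\theta\notin\{0,1\}$ at slots $3\Gamma,\dots,3\Gamma+3$, the sensor affects neither the delay, the table nor cleanliness.

The six types are the edges of a connected bipartite graph on the six matrix entries. Their tables therefore generate, over $\mathbb Z$, all integer matrices with equal row sums.

**Padding tapes.** A *padding tape* has $d$ sensors of arbitrary types, in cells that are pairwise non-adjacent modulo the period. Their levels in period 0 are $0,\dots,d-1$ in order, and $D(0)=0$. Non-adjacency makes their sites distinct. Every sensor is entered at its level, so the tape is clean.

**Register tapes.** A tape of register $r$ is specified by:

- a value $\kappa\in\{0,1\}$, whose bursts $(e,\kappa)$ are the tape's *own bursts*;
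- a sign $\pm$ and a rotation $a\in\mathbb Z_{24}$;
- a *sensing window* of $w$ consecutive cells, repeated every period and separated from every own burst by at least $w$ cells;
- a type for each node;
- a map $\varphi$ from the nodes to $\{0,\dots,w-1\}$ such that $\varphi(v)$, $\varphi(v)+v$ and $\varphi(v)-v$ are each injective modulo $w$.

The tape starts at its first own burst, with delay $\pm3v_r(0)$ and *baseline* $\beta=0$. The baseline grows by 36 after each own burst and by 1 after each sensing window, hence by $d$ per period.

In the sensing window, each node $v$ has a sensor of its type in cell number $\varphi(v)$, at level $\beta\pm3v$.

Next consider an own burst for layer $e$. Take a node $v$ in a block $B$ and a bit $x$ for which $f=f_{B,x}(v)$ is defined. For $0\le j\le72$, put
$$\theta_j^+(v,x)=\Big\lfloor \frac j2+3v+\frac{j(f-v)}{24}\Big\rfloor,\qquad \theta_j^-(v,x)=j-\theta_j^+(v,x).$$
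These sequences run from $\pm3v$ to $36\pm3f$. Since $|f-v|\le11$, from $j$ to $j+1$ exactly one of them rises by 1 and the other is unchanged.

Whenever the sequence with the tape's sign rises, the tape gets a mark in sweep $j$, with bit $x$ and level $\beta+\theta_j^\pm(v,x)$. The mark lies in the middle slot of cell number $g(B)$, in window number $2(v-\min B)+x+a\bmod24$.

The baseline is within $2d$ of $dt/P$, and every level is within $3R+37$ of the baseline. So the bound needed for (T1) and (T2) holds.

**Lemma 2.** *Every register tape is well defined and clean. Outside its own bursts and sensing windows, its delay is $\beta\pm3v$, where $v$ is the node reached after the steps performed by its own bursts so far. Its non-zero tables are those of the sensor of $v$ in each sensing window, and $J$ in each cell where a burst mark stops it.*

*Proof.* By (T2), marks in different windows do not share a site. In the sensing window, the sensors lie in distinct cells. Up to a common shift they occupy sites in the sets $3(\varphi(v)\mp v)+\{0,1,2\}$, which are disjoint.

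In one window of a burst, each block has at most one mark. By (1) with $\sigma=0$, these marks lie in distinct cells. The level of the mark of $B$ is $\beta+j/2\pm(3\zeta-\epsilon)$, with $\zeta$ in the convex hull of $B$ and $0\le\epsilon<1$. A shared site would give $|g(B)-g(B')\mp(\zeta-\zeta')|<1/3$, contrary to (1). So the tape is well defined.

We now follow the tape in time. It enters a sensing window with delay $\beta\pm3v$ and is stopped once, by the sensor of $v$. All other levels differ from $\beta\pm3v$ by at least 3, so the other sensors have no effect.

In a burst, every mark lies in a middle slot, so it is neither a rival nor a ghost. A mark belonging to $(v',x')$ carries a leader only if $x'$ is the bit actually read by the block of $v'$. With these bits, the map sending each node to its successor is strictly increasing on its domain. Hence, for every $j$, the values $\theta_j^\pm$ of distinct nodes differ by at least 3.

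Suppose that the tape enters sweep $j$ with delay $\beta+\theta_j^\pm(v,x)$, where $v$ is its current node and $x$ is the bit read. By (T1), it is stopped by the mark of $(v,x)$ if there is one. It stands on no other leading mark, either at that mark's slot or at the next slot. It therefore stays clean and leaves with delay $\beta+\theta_{j+1}^\pm(v,x)$. Induction completes the proof. ∎

### 3.4 Choosing the Weights

For any cell $\Gamma$, the cells $\Gamma-w,\dots,\Gamma+2w-1$ meet at most one burst. Choose $\kappa(\Gamma)$, periodically in $\Gamma$, so that they meet no burst $(e,\kappa(\Gamma))$. The window starting at $\Gamma$ is then a valid sensing window for $\kappa(\Gamma)$.

Let $\tau(\Gamma)$ be the number of bursts with second index $\kappa(\Gamma)$ that precede $\Gamma$. We have $\tau(\Gamma+P/3)=\tau(\Gamma)+E$. If $\Gamma$ lies in a burst performing step $\tau$, then
$$\tau(\Gamma)\in\{\tau,\tau+1\}.\tag{2}$$
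Below, a *class* of cells means a residue class modulo $P/3$.

**Lemma 3.** *Let $F_\Gamma$ be rational numbers, and let $Z_\Gamma$ be rational $2\times3$ matrices whose two rows both sum to $F_{\Gamma+1}-F_\Gamma$. Suppose that, on each class, $F_{\Gamma+1}$ and the entries of $Z_\Gamma$ are rational linear combinations of 1 and of indicators $[v_r(\tau(\Gamma))=v]$. Then the $Z_\Gamma$ are the tables of a rational combination of $k^{O(k)}$ tapes, each a padding tape or a tape of one of these registers $r$.*

*If at most one register occurs and all coefficients are integers of size $k^{O(1)}$, the combination can be taken integral, with total absolute weight $k^{O(1)}$.*

*Proof.* Fix a class, a register $r$ and a node $v$. Take twelve tapes of $r$ with $\kappa=\kappa(\Gamma)$ and with sensing window starting at the cells $\Gamma$ of the class. Let them agree in everything except the value $\varphi(v)\in\{0,1\}$ and the type of $v$. They exist because the other values of $\varphi$ can be chosen greedily, with at most $3(R+2)<w$ values excluded each time.

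In a combination of these tapes with total weight zero, everything cancels except the sensors of $v$. Let $Z,Z'$ be any two tables with opposite row sums. By the generating property of the six types, such a combination can produce
$$[v_r(\tau(\Gamma))=v]\,Z\ \text{ in cell }\Gamma,\qquad [v_r(\tau(\Gamma))=v]\,Z'\ \text{ in cell }\Gamma+1$$
for all $\Gamma$ in the class, and zero elsewhere. Twelve padding tapes that share $d-1$ sensors do the same with the constant 1 in place of the indicator.

By linearity, for each class we can place
$$Z_\Gamma+F_\Gamma J\ \text{ in cell }\Gamma,\qquad -F_{\Gamma+1}J\ \text{ in cell }\Gamma+1 .$$
These two tables have opposite row sums. Also, $F_\Gamma$ has the required form because it is $F_{\Gamma+1}$ minus a row sum of $Z_\Gamma$. Adding over all classes cancels the multiples of $J$.

The size bounds follow because there are $O(k)$ classes, $O(k)$ nodes per register and $k^{O(k)}$ registers. ∎

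A population of devices cannot have negative weights. The next lemma supplies a positive population that we can perturb. Call a multiset of tapes *balanced* if its table is the same multiple of $U$ in every cell.

**Lemma 4.** *Every padding tape and every register tape belongs to a balanced multiset of $k^{O(k)}$ such tapes.*

*Proof.* Fix a cyclic order of the six types. For a padding tape, take all $P/3$ cyclic shifts of its cells and all six shifts of its types. These $2P$ tapes are balanced.

For a tape of a register $r$, we use induction on the rank. Take both signs, all 24 rotations, all $w$ cyclic shifts of $\varphi$ and all six shifts of the types. Let $Y_\Gamma$ be the tables of this multiset.

In the sensing window, every cell receives each type 48 times, whatever the current node is. In each sweep of an own burst exactly one of the two signs is stopped, and the rotations spread these stops over the 24 windows. So every window of the burst receives $6wJ$ in cell number $g(B)$, where $B$ is the current block, and nothing elsewhere.

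The total row sum of each complete window is therefore independent of the state of the register. So is the total row sum $Q$ of a period. Put
$$Z_\Gamma=QU-PY_\Gamma .$$
The row sums of $Z_\Gamma$ add up to zero over each period. Let $F_\Gamma$ be their sum over the cells that precede $\Gamma$ in its period.

The entries of $Z_\Gamma$ and the number $F_{\Gamma+1}$ are integers of size $k^{O(1)}$. They depend only on the class of $\Gamma$ and, when $\Gamma$ lies in an own burst, on the block $B$. A step never leaves its block, so (2) shows that $B$ contains $v_r(\tau(\Gamma))$. By Lemma 1(i), either $B$ is fixed or it is determined by $v_{r'}(\tau(\Gamma))$ for one register $r'$ of lower rank.

Lemma 3 now realises $Z_\Gamma$ by an integer combination of padding tapes and tapes of $r'$, with total absolute weight $k^{O(1)}$. For each negatively counted copy of a tape $\pi$, add a balanced multiset containing $\pi$, which exists by induction. All weights become non-negative, and the tables change by a constant multiple of $U$. Adding $P$ copies of the multiset with tables $Y_\Gamma$ gives a balanced multiset containing the original tape.

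Each rank multiplies the size by $k^{O(1)}$, and there are $k+2$ ranks. ∎

We now choose the perturbation. By Lemma 1(iii) and (2), there are numbers $\eta_\Gamma$ with sign $2\xi_\Gamma-1$ that are given, on each class, by a function in $V$ evaluated at $\tau(\Gamma)$. For cells whose bit is always 0 we take a negative constant. Scale them so that $0<|\eta_\Gamma|<1$, and define
$$Z_\Gamma(x,i)=3\Gamma+i+(2x-1)(1-i)\eta_\Gamma,\qquad F_\Gamma=\tfrac32\Gamma(3\Gamma-1).$$
Both rows sum to $9\Gamma+3=F_{\Gamma+1}-F_\Gamma$. On each class, $\Gamma$ is an affine function of $\tau(\Gamma)$. By Lemma 1(ii) and Lemma 3, these are the tables of some rational weights $\alpha(\pi)$ on $k^{O(k)}$ tapes.

The *contenders* at slot $t$ are the leaders of slots $t$ and $t-1$, together with the rival of $\Gamma$ and the ghost of $\Gamma-1$ when $t=3\Gamma$. Under $\alpha$, the three leaders of cell $\Gamma$ carry the weights
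$$3\Gamma+|\eta_\Gamma|,\qquad 3\Gamma+1,\qquad 3\Gamma+2-|\eta_\Gamma| .$$
These increase strictly, both within a cell and from one cell to the next. By cleanliness, the previous leader carries exactly its previous weight. The rival of $\Gamma$ carries $3\Gamma-|\eta_\Gamma|$, and the ghost of $\Gamma-1$ carries $3\Gamma-1+|\eta_{\Gamma-1}|$. Hence, in periods $2,\dots,H-2$:

- **(W1)** The prescribed leader carries strictly more $\alpha$-weight than every other contender.

By Lemma 4, some balanced multiset of $M=k^{O(k)}$ tapes contains the support of $\alpha$. Let $\mathcal P$ consist of the $2P$ padding tapes whose sensors all have one type and lie in cells $\Gamma,\Gamma+2,\dots,\Gamma+2d-2$ modulo the period. Every cell receives each type $d$ times, so $\mathcal P$ has table $2dU$. Add $M$ copies of $\mathcal P$ to the balanced multiset, and let $\omega(\pi)$ be the resulting multiplicities. They sum to $(2P+1)M$.

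- **(W2)** Under $\omega$, all contenders carry the same weight, between $2dM$ and $(2d+1)M$. Every other active label carries at most $(d+1)M$.

The first claim follows from balance and cleanliness. For the second, note that each active label appears on $2d$ tapes of $\mathcal P$. If it is the leader of its slot, they stand on it only while it is a contender.

Otherwise the label is $\langle3\Gamma+i,1-\xi_\Gamma\rangle$. A tape passes it at slot $3\Gamma+i$ if its stop in that cell comes later, and at slot $3\Gamma+i+1$ if its stop came earlier. For $i=0$, all $2d$ tapes pass when it is the rival. For $i=2$, all pass when it is the ghost. For $i=1$, they split into two groups of $d$. The tapes outside the copies of $\mathcal P$ add at most $M$. This proves (W2).

### 3.5 From Tapes to Devices

Let $K=6S=O(k)$. Besides the $2P$ active labels there are $K-2P$ *passive* labels. From a tape we build cyclic orders of all labels, on positions $0,\dots,K-1$, as follows.

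1. A label marked on site $z$ goes to position $6z$.
2. Choose an integer $o$ with $S/4\le o\le3S/4$. Each unmarked active label $\langle t,x\rangle$, with $0\le t<P$, goes to position
$$6\big((t+o)\bmod S\big)+1+x+2\lfloor t/S\rfloor .$$
3. The passive labels fill the remaining positions, in one of the $K-2P$ rotations of a fixed order.

Since $P<2S$, the positions in step 2 are distinct and are congruent to $1,2,3$ or $4$ modulo 6.

Let $q=O(k^2)$ be the number of choices of $o$ and of the rotation. Replace each copy of each tape by $q$ devices, one for each choice. A device's ranking is its cyclic order, read from position $6z$, where $z$ is the tape's site at the start of period 2.

Each slot will last six rounds, all with the prescribed leader. Suppose that the leaders have been as prescribed so far. The devices of a stopped tape stay on the leader throughout the slot. The devices of any other tape advance six positions, from one site to the next.

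Indeed, they do not meet the leader on the way. At slot $t$ the tape is within $w+d<S/4$ sites of $t\bmod P$, whereas step 2 puts that slot's labels at least $S/4$ sites from there. The devices thus follow their tapes.

Each of the two choices in steps 2 and 3 has at least $S/3$ values. Consequently, in any round, the placements made in those steps give any one label at most
$$(3/S)(2P+1)Mq\le7Mq$$
votes. By (W2), the prescribed leader has at least $2dMq$ votes. It therefore has strictly the most votes in the last five rounds of a slot.

In the first round of a slot, all devices are at positions divisible by 6. By (W2), the contenders tie and every other label has strictly fewer votes. The prescribed leader always holds at most a fraction $(2d+1)/(2P+1)<1/2$ of the votes. It remains to break the tie among the contenders.

**Instance (a).** For $1\le j<K$, a device of tape $\pi$ gives its $j$-th label the probability
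$$\frac1K+\frac1{2K^2}+\frac{\varepsilon\,\alpha(\pi)}{q\,\omega(\pi)}-j\varepsilon',$$
and it gives the remainder to its last label. Choose $\varepsilon>0$ small, and then $\varepsilon'>0$ sufficiently small in terms of $\varepsilon$. The probabilities are then positive and strictly decreasing.

The last label lies at a position congruent to 5 modulo 6, so it is passive and never a contender. The probability sum of a contender is therefore a common constant, plus $\varepsilon$ times its $\alpha$-weight, plus an error of at most $NK\varepsilon'$. By (W1), the prescribed leader wins. The number of devices is $N=(2P+1)Mq=k^{O(k)}$.

**Instance (b).** Replace $\omega$ by $\omega+\varepsilon\alpha$ for a small rational $\varepsilon>0$, and clear denominators. The multiplicities stay positive, and the finitely many strict inequalities between vote counts persist. By (W1), the prescribed leader now has strictly the most votes. Any strictly decreasing probabilities along the rankings will do.

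In both instances, induction on the rounds shows that PoSw elects the prescribed leaders throughout periods $2,\dots,H-2$. These periods contain at least $H-3\ge2^{k^k}$ rounds, which proves (a) and (b).

Finally, let $\mu$ be large, and take the largest $k$ with $Ck\le K$ and $k^{Ck}\le N$. By maximality, either $K<C(k+1)$ or $N<(k+1)^{C(k+1)}$. In both cases $\mu\le k^{O(k)}$. So $k^k\ge\mu^\gamma$ for an absolute $\gamma>0$, and (a) gives $T(N,K)\ge2^{\mu^\gamma}$. This completes the proof of Theorem 1. ∎

Since $\log K!=\Theta(K\log K)$, taking $N\ge K!$ determines the worst case in terms of the labels alone.

**Corollary 1.** *We have $\max_N T(N,K)=2^{2^{\Theta(K\log K)}}$. In particular, the bound $K(K-1)$ fails for infinitely many $K$. By Theorem 1(b), the lower bound holds under any rule for breaking ties in the number of votes.*

## 4 Case Studies

The two examples below are too small to exceed $K(K-1)$ rounds. Their purpose is to show where the argument in [1] breaks down. Both use the labels $a,\dots,e$ and produce the following run, which ends in round 7.

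| Group | Ranking | Round 1 | Round 2 | Round 3 | Round 4 |
|---|---|---|---|---|---|
| 1 | $a\,c\,b\,d\,e$ | $a$ | $a$ | $c$ | $b$ |
| 2 | $a\,d\,b\,c\,e$ | $a$ | $a$ | $d$ | $b$ |
| 3 | $c\,b\,a\,d\,e$ | $c$ | $b$ | $b$ | $a$ |
| 4 | $d\,b\,a\,c\,e$ | $d$ | $b$ | $b$ | $a$ |
| 5 | $b\,c\,a\,d\,e$ | $b$ | $c$ | $a$ | $a$ |
| 6 | $e\,d\,a\,b\,c$ | $e$ | $d$ | $a$ | $a$ |
| Leader | | $a$ | $b$ | $a$ | $a$ |

### 4.1 Case Study 1: Without Tied Votes

Let the groups have $2,2,2,3,3,3$ devices. The first three leaders have 4, 5 and 6 votes, and each is a strict plurality. The leading count thus rises one vote at a time while the lead changes hands and returns. The argument in [1] estimates only the time needed for one such rise. It does not bound the number of rises, which Theorem 1(b) shows can be doubly exponential.

### 4.2 Case Study 2: With Tied Votes

Now let each group be a single device, with these probabilities in ranking order:

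- devices 1 and 2: $(0.22,0.21,0.20,0.19,0.18)$;
- devices 3 and 4: $(0.30,0.25,0.20,0.15,0.10)$;
- devices 5 and 6: $(0.32,0.31,0.30,0.04,0.03)$.

The first three leaders all have two votes, with probability sums $0.44$, $0.50$ and $0.60$. So $a$ loses the lead and regains it with the same number of votes. Scenario 2b of the proof in [1] excludes this on the ground that a label's probability sum is fixed.

## 5 Comparison

Table 1 sets our bounds beside the earlier claim.

*Table 1: Worst-case number of rounds of PoSw, with $\mu=\min\{N,K!\}$.*

| Setting | Claimed in [1] | Lower bound here | Upper bound here |
|---|---|---|---|
| At most $N$ devices and $K$ labels | $K(K-1)$ | $2^{\mu^{\Omega(1)}}$ | $K(K-1)2^\mu$ |
| Any number of devices, at most $K$ labels | $K(K-1)$ | $2^{2^{\Omega(K\log K)}}$ | $2^{2^{O(K\log K)}}$ |

Raza et al. also suggest stopping as soon as a label holds a majority of all votes. This does not shorten our runs, because their leaders stay below one half. PoSw also differs sharply from the sequential dynamics of [2]: both always terminate, but PoSw has no bound polynomial in $N$ and $K$.

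## 6 Further Discussions

Long runs need either many devices or very precise confidence scores. If all probabilities are multiples of $1/L$, the best score takes at most $N(NL+1)$ values. Section 3.1 then bounds the number of rounds by $(K-1)N(NL+1)+1$. Instance (a) relies on high precision, and instance (b) relies on many devices.

A deployment that needs a small bound independent of $N$ must change the algorithm, and an elementary change is enough. Run PoSw for $K$ rounds, then fix one label of $\mathcal C$ as the permanent leader. Every device reaches it within $K-1$ further rounds, for a total of at most $2K-1$. Runs that already end within $K$ rounds are unaffected.

Our result is asymptotic, and its constants are large. It does not contradict the short runs observed in the experiments of [1], and it does not decide whether 20 rounds always suffice for their five labels. We have not determined the smallest $K$ for which $K(K-1)$ fails, or the best value of $\gamma$.

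## 7 Conclusions

We have replaced the convergence theorem for PoSw with bounds that match up to the constant in the top exponent. The algorithm always terminates, but its worst case is $2^{2^{\Theta(K\log K)}}$ rounds. The reason is that devices can store a large counter in their delays and advance it through the election of successive leaders.

## References

[1] A. Raza, K. P. Tran, L. Koehl and S. Li. Proof of Swarm Based Ensemble Learning for Federated Learning Applications. arXiv:2212.14050, 2022. Short version in *Proc. ACM SAC '23*.

[2] R. Meir, M. Polukarov, J. S. Rosenschein and N. R. Jennings. Acyclic Games and Iterative Voting. arXiv:1606.05837, 2016.

[3] B. Kloeckner. Cycles in Synchronous Iterative Voting: General Robustness and Examples in Approval Voting. arXiv:2001.04216, 2020.

[4] M. Weigel, D. Berriaud and R. Wattenhofer. Trembling toward Duverger: Convergence and Cycles in Synchronous Plurality Dynamics. arXiv:2610.23330, 2026.

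[5] E. Goles and S. Martínez. Exponential Transient Classes of Symmetric Neural Networks for Synchronous and Sequential Updating. *Complex Systems* 3:589–597, 1989.

[6] P. A. Papp and R. Wattenhofer. Stabilization Time in Weighted Minority Processes. arXiv:1902.01228, 2019.

[7] C. H. Bennett. Logical Reversibility of Computation. *IBM Journal of Research and Development* 17(6):525–532, 1973.

[8] R. L. Rivest. Learning Decision Lists. *Machine Learning* 2(3):229–246, 1987.
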